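# Deciding the Existence of Robust Nash Equilibria in Interval Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval concurrent stochastic games (ICSGs) model agents that act simultaneously under transition probabilities known only up to intervals. A robust Nash equilibrium (RNE) is one profile that is subgame-perfect for every admissible choice of these probabilities. It need not exist, and we ask how hard it is to decide whether it does, for reward objectives and randomised, history-dependent strategies. For a finite horizon written in unary, distinguishing games with an RNE from games with no ε-RNE (ε in binary) is NEXP-complete for two or more players. For three or more players, exact existence is complete for succ-∃ℝ, the exponential-time analogue of ∃ℝ. For infinite-horizon stopping games, exact existence is undecidable, even with two players and only three probabilistic state–action pairs. The lower bounds hold for every fixed non-degenerate rational interval inside (0,1), however narrow.

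## 1 Introduction

Equilibria of concurrent stochastic games (CSGs) are used to predict and design the behaviour of interacting autonomous agents. The probabilities in such models are usually estimates, so one would like an equilibrium that survives estimation error.

He and Parker [1] formalise this with *interval CSGs* and *robust Nash equilibria*. They observe that an RNE can fail to exist, and their algorithm stops when no candidate passes its robustness test. This happens on one of their benchmarks. It raises a question that does not seem to have been studied: *can one decide whether an ICSG has an RNE, and at what cost?*

Without uncertainty the question is trivial, since finite-horizon and stopping CSGs always have subgame-perfect equilibria [2]. We show that arbitrarily narrow intervals make it intractable in the first case and undecidable in the second.

**Contributions and challenges.** We consider reward objectives and unrestricted strategies, and prove the following.

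| Setting | Problem | Complexity |
|---|---|---|
| Unary horizon, ≥ 2 players | RNE versus no ε-RNE, ε in binary | NEXP-complete (Theorem 1) |
| Unary horizon, fixed number of uncertain probabilities | RNE versus no ε-RNE, ε in binary | in PSPACE (Theorem 1) |
| Unary horizon, ≥ 3 players | existence of an RNE | succ-∃ℝ-complete (Theorem 2) |
| Stopping, ≥ 2 players | existence of an RNE | $\Pi^0_1$-complete (Theorem 3) |

One case is not settled tightly: for two players and a unary horizon, we only place exact existence between NEXP and succ-∃ℝ.

The algorithms of [1] search among memoryless profiles, or time-varying ones for finite horizons. That paper states that the sufficiency of these classes extends to nonzero-sum games. For the existence of exact RNE it does not: every RNE of a game may need exponential memory, or be uncomputable (Corollaries 1 and 2).

Our reductions use the fact that a player who randomises in an RNE must be indifferent for every transition function. This is an identity between polynomials or power series, and so encodes one equation per monomial. The main challenge is rectangularity. Each uncertain probability belongs to a single state–action pair, so plays that use it merge and the game forgets where they came from. We overcome this with a call-and-return mechanism in which the players' incentives enforce the return address.

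**Related work.** RNE are known in economics as *ex-post* equilibria. Sufficient conditions for their existence appear in [3,4], and stationary ε-RNE are used for learning in [5]. Cavounidis et al. [6] turn indifference over an interval of discount factors into equality of coefficients. We borrow that idea and use it to encode computation.

For known probabilities, existence of pure equilibria is PSPACE-hard [7]. Existence *with payoff constraints* is undecidable in turn-based games with many players [8], even stopping ones (see [9]), and in three-player concurrent games [10]. The last paper removes the constraints with an initial gadget, as we do, but its games are not stopping. For one agent, minimising robust regret under rectangular uncertainty is NP-hard and coNP-hard [11].

NEXP-hardness in multi-agent planning usually comes from private observations [12]. In our games all states and past actions are public. Our consistency test between variables and constraints is modelled on two-prover proofs [13].

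## 2 Preliminaries

### 2.1 Interval Concurrent Stochastic Games

An ICSG [1] has finite sets of players, states and actions, an initial state, and a rational reward $r_i(s,a)$ for each player $i$, state $s$ and joint action $a$. Each transition probability $P(s,a,s')$ is restricted to a rational interval, which is either $\{0\}$ or has a positive lower end. Let $\mathcal P$ be the set of transition functions respecting the intervals. A single $P\in\mathcal P$ governs the whole play. Games are given by explicit tables.

A *history* is a finite path, recording states and joint actions. A *strategy* maps histories to distributions over actions. We write $u_i(\sigma,P\mid\xi)$ for the expected reward of player $i$ from history $\xi$ onwards under profile $\sigma$. We use two objectives from [1].

- *Finite horizon:* rewards are summed over the first $k$ steps, with $k$ in unary.
- *Infinite horizon:* rewards are summed until an absorbing sink is reached. The game must be *stopping*, meaning that the sink is reached almost surely from every state under every profile.

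**Definition 1 (ε-RNE).** A profile $\sigma$ is an *ε-RNE* if, for every $P\in\mathcal P$ and history $\xi$, no player $i$ can raise $u_i(\sigma,P\mid\xi)$ by more than $\varepsilon$ by changing her strategy. An *RNE* is a 0-RNE.

Our lower bounds also hold if this condition is imposed only on histories of length zero, or only at the initial state. For both objectives the one-shot deviation principle applies: $\sigma$ is an RNE iff, for every $P$, no change of action at a single history is profitable.

Throughout, fix any rational interval $I=[\ell,h]$ with $0<\ell<h<1$, and put $\omega=h-\ell$.

**Definition 2 (Coin game).** A *coin game* is an ICSG whose transitions are deterministic except at *coin states*. A coin state has one joint action and two successors, *heads* and *tails*. Its probability of heads ranges over $I$, independently of the other coin states.

When $I$ is centred at $1/2$, coin games arise from CSGs with fair coins by the perturbation used in the experiments of [1].

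### 2.2 Decision Problems

RNE-EXISTENCE asks whether a given ICSG has an RNE. RNE-GAP is the promise problem of distinguishing games with an RNE from games with no ε-RNE, where $\varepsilon>0$ is given in binary. We use four known results.

**(F1)** Succinct 3SAT, in which a Boolean circuit outputs the three literals of each numbered clause, is NEXP-complete [14, Ch. 20].

**(F2)** The class succ-∃ℝ equals nondeterministic exponential time on real RAMs, and lies between NEXP and EXPSPACE [15,16]. It is succ-∃ℝ-complete to decide whether a system of equations $x=1/8$, $x+y=z$ and $xy=z$ has a solution in $[-1/8,1/8]$, when Boolean circuits output the variables of each numbered equation of each type [15].

**(F3)** Feasibility of $s$ polynomial sign conditions of degree at most $d$ in $m$ real variables is decidable with $(sd)^{O(m)}$ real operations. For rational coefficients, the bit cost is $(sd)^{O(m)}$ times a polynomial in their length [17].

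**(F4)** It is $\Pi^0_1$-complete to decide whether a finite set of Wang tiles can tile $\mathbb N^2$ with a prescribed tile at the origin [18].

## 3 From Coin Programs to ICSGs

We first introduce programs in which a coin can be tossed at many places, and then compile them into coin games.

**Definition 3 (Coin program).** A *coin program* $\Pi$ over coins $1,\dots,m$ is a finite graph with a start node and four kinds of nodes.

- A *leaf* has a rational label in $[-1,1]$.
- A *toss* node names a coin and has one outgoing edge for each outcome.
- A *pick* node has one or more outgoing edges.
- A *mix* node has four outgoing edges, indexed by pairs of bits.

A *run* selects an edge after every path that ends in a pick node. After every path that ends in a mix node, it selects the distributions of two independent bits. Paths record the edges taken.

The *value* $f(p)$ of a run is the expected label of the leaf reached when coin $j$ has bias $p_j$. A run is *solving* if $f$ is constant on $I^m$, and $\Pi$ is *solvable* if it has such a run.

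We assume that all successors of mix nodes are pick nodes, inserting picks with one edge where needed.

**The arena.** Number the toss nodes $1,\dots,\nu$ and fix an integer $L>20/\omega$. The *arena* of $\Pi$ has the following states: the nodes of $\Pi$; for each coin $j$, a coin state with successors $(j,1)$ for heads and $(j,0)$ for tails, called *return states*; one more coin state, the *alarm*; a penalty state; and a sink.

Rewards are listed for players 1 and 2, and unlisted rewards are zero. Player 3 is present only if $\Pi$ has mix nodes, and always receives zero.

Pick nodes, toss nodes and return states are *control states*. There, players 1 and 2 each name one of the state's options or the symbol $\bot$. If both name the same option, it is executed as follows.

| Control state | Options | Reward | Next state |
|---|---|---|---|
| pick node | its edges | $(0,0)$ | end of the edge |
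| toss node $\rho$ with coin $j$ | one option | $(-\rho L,\ \rho L)$ | coin state $j$ |
| return state $(j,b)$ | toss nodes $\rho'$ with coin $j$ | $(\rho'L,\ -\rho'L)$ | successor of $\rho'$ for outcome $b$ |

Otherwise the play *aborts*. Both players receive $-2$, or $-\nu L-2$ at a return state, and the play moves to the alarm, whose bias we call $\alpha$. Tails leads to the sink. Heads leads to the penalty state, which pays $(-1,0)$ and leads to the sink.

A leaf with label $c$ pays $(c,0)$ and leads to the sink. At a mix node, players 2 and 3 each choose one of the two bits.

We use the construction in two cases.

- If $\Pi$ is acyclic, with at most $d$ nodes on any path, the arena has horizon $3d+2$. An abort is *early* if it occurs in the first $3d$ steps. These are exactly the aborts whose penalty falls within the horizon.
- Otherwise we require the arena to be stopping, use the infinite horizon, and call every abort early.

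Let $B\ge1$ bound each player's expected sum of absolute rewards in the arena, over all profiles and all $P$. In the acyclic case take $B=(3d+2)(\nu L+2)$, which is a bound on every play. In the stopping case a bound is computable, because the sink is reached within $|S|$ steps with probability at least $\min(\ell,1-h)^{|S|}$, where $S$ is the state space.

**Definition 4 (The game $\mathcal G_\Pi$).** Put $M=2B$ and add a new initial state, where players 1 and 2 each choose a bit. The reward is $(M,-M)$ if the bits agree and $(-M,M)$ otherwise. The pair $(1,1)$ leads to the start node of the arena, and the other pairs lead to the sink. In the acyclic case the horizon is $3d+3$.

Thus $\mathcal G_\Pi$ is a coin game with $m+1$ coin states. Its initial round of matching pennies forces player 1's payoff in the arena to be independent of $P$.

**Lemma 1 (Entry).** *Let $0\le\varepsilon\le M/8$ and $\eta=32\varepsilon/\omega$. Suppose that, for every $P$, the profile $\sigma$ is an ε-Nash equilibrium at the initial state of $\mathcal G_\Pi$. Let $\tau$ be its continuation after $(1,1)$, with payoffs $V_i(P)$. Then:*

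1. *$\tau$ is an $\eta$-Nash equilibrium at the start node for every $P$;*
2. *$V_1$ varies by at most $\eta$ over $\mathcal P$;*
3. *for every $P$, an early abort has probability at most $\eta$ under $\tau$.*

*Proof.* Let $q_i$ be the probability that player $i$ initially chooses 1. The advantages of choosing 1 over 0 are

$$\Delta_1=(4q_2-2)M+q_2V_1,\qquad \Delta_2=(2-4q_1)M+q_1V_2 .$$

They satisfy $(1-q_i)\Delta_i\le\varepsilon$ and $-q_i\Delta_i\le\varepsilon$. So $\Delta_i>M/2$ forces $q_i>3/4$, and $\Delta_i<-M/2$ forces $q_i<1/4$. Since $|V_i|\le M/2$, we obtain

$$q_1<\tfrac14\ \Rightarrow\ q_2>\tfrac34\ \Rightarrow\ q_1>\tfrac34\ \Rightarrow\ q_2<\tfrac14\ \Rightarrow\ q_1<\tfrac14 .$$

None of these conditions can hold, so $q_1,q_2\in[1/4,3/4]$. The arena is therefore entered with probability at least $1/16$, which gives (1). Moreover $|\Delta_1|\le4\varepsilon$ for every $P$, so $V_1$ varies by at most $32\varepsilon$, which gives (2).

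With the other biases fixed, $V_1$ is affine in $\alpha$, and its slope is minus the probability of an early abort. Comparing $\alpha=\ell$ with $\alpha=h$ gives (3). ∎

**Correctness.** Call an arena history from the start node *faithful* if it has no abort and every return names the toss node that made the call. Faithful histories ending in nodes of $\Pi$ correspond bijectively to paths of $\Pi$. Along them, each transfer made at a toss node is refunded at the return.

**Lemma 2 (Completeness).** *If $\Pi$ is solvable, then $\mathcal G_\Pi$ has an RNE.*

*Proof.* On faithful histories, the players follow a solving run and name the correct return addresses. On all other arena histories, both name $\bot$ at control states, and bits are chosen arbitrarily. We check one-shot deviations for an arbitrary $P$.

At a faithful history ending in a node of $\Pi$, player 1 expects a value in $[-1,1]$ and player 2 expects 0. A unilateral deviation at a pick or toss node aborts and yields at most $-2$. At a faithful return state, compliance yields at least $-\nu L-1$ and a deviation yields at most $-\nu L-2$.

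At an unfaithful control state, the other player's $\bot$ already determines the outcome. At any mix node, player 2 has the same payoff at all four successors, and player 3 is always indifferent.

Finally, the payoffs at the start node do not depend on $P$. The initial round is therefore the same bimatrix game for every $P$, and we play an equilibrium of it. ∎

**Lemma 3 (Soundness).** *Suppose that, for every $P$, the profile $\sigma$ is a Nash equilibrium at the initial state of $\mathcal G_\Pi$. Then its play in the arena follows a solving run.*

*Proof.* Apply Lemma 1 with $\varepsilon=0$. Call a history *reached* if it has positive probability under $\tau$. This does not depend on $P$, and no player has a profitable deviation at a reached history.

Let $\xi$ be a reached history ending in a node of $\Pi$, and abbreviate the continuation payoffs to $u_i(\xi)$. Both $u_1(\xi)$ and $u_2(\xi)$ are at least $-3$. This is clear at leaves and when no time remains. At pick and toss nodes, either player can name $\bot$. At mix nodes, we average over the reached successors.

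Also $u_1(\xi)+u_2(\xi)\le1$, because transfers sum to zero, aborts pay negative rewards, and at most one leaf is visited. Hence, for every $P$,

$$-3\le u_1(\xi)\le4. \tag{1}$$

Early aborts have probability zero. The players randomise independently, so at a reached faithful control state they both name the same option with probability one.

Now let $\xi$ be reached and faithful, ending in toss node $\rho$ with coin $j$. Let $\rho_1,\rho_0$ be the return addresses named after heads and tails, and let $\xi_1,\xi_0$ be the resulting histories. Then

$$u_1(\xi)=L\big(p_j\rho_1+(1-p_j)\rho_0-\rho\big)+p_ju_1(\xi_1)+(1-p_j)u_1(\xi_0). \tag{2}$$

By (1), $|p_j\rho_1+(1-p_j)\rho_0-\rho|\le7/L$ for all $p_j\in I$. Comparing the endpoints gives $\omega|\rho_1-\rho_0|\le14/L<\omega$, so $\rho_1=\rho_0$. Then $|\rho_1-\rho|<1$, so both addresses equal $\rho$.

By induction, every reached history is faithful. The choices of $\tau$ therefore define a run, extended arbitrarily to unreached paths. Its value is $V_1$, which is constant. ∎

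For programs without mix nodes, soundness tolerates a small error.

**Lemma 4 (Approximate soundness).** *Given an acyclic program $\Pi$ without mix nodes, one can compute in polynomial time a rational $\varepsilon>0$ with the following property. If some profile is an ε-Nash equilibrium at the initial state of $\mathcal G_\Pi$ for every $P$, then $\Pi$ is solvable.* [Proof in Appendix A]

## 4 Finite-horizon ICSGs

We treat (F1) and (F2) together. A *succinct system* has variables $x_v$ in a domain $D$, and triples $y_{t,w}$ in nonempty relations $R_t$. Here $v$ and $w$ are bit strings of given lengths, and the type $t$ ranges over a fixed finite set. A Boolean circuit recognises the *wires* $(v,t,w,e)$, where $e\in\{1,2,3\}$. A *solution* satisfies $x_v=y_{t,w,e}$ on every wire.

- In the *Boolean case*, $D=\{0,1\}$, the types are the eight sign patterns of a clause, and $R_t$ consists of the seven satisfying triples. There is a wire $(v,t,w,e)$ when clause $w$ has pattern $t$ and $v$ is its $e$-th variable.
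- In the *real case*, $D=[-1/8,1/8]$. The relations are $\{(1/8,0,0)\}$, $\{(x,y,x+y):x,y\in D\}$ and $\{(x,y,xy):x,y\in D\}$. Wires connect each equation to its variables.

Deciding whether a solution exists is NEXP-hard in the first case and succ-∃ℝ-hard in the second.

**Lemma 5 (Systems as programs).** *From a succinct system one can construct in polynomial time an acyclic program that is solvable iff the system has a solution. In the Boolean case the program has no mix nodes.*

*Proof.* Introducing a variable for each gate of the circuit gives a CNF $\varphi$ over assignments $\mathbf b=(v,t,w,e,\text{gate values})$. A tuple $(v,t,w,e)$ is a wire iff it extends to an assignment satisfying $\varphi$. We use one coin for each bit of $\mathbf b$, and build the following branches.

- The *variable branch* tosses the coins of $v$, chooses $x_v\in D$, and pays $x_v$.
- The *constraint branch* tosses the coins of $t$ and $w$, and chooses $y_{t,w}\in R_t$. It then tosses the coins of $e$ and pays $-y_{t,w,e}$. For unused codes of $t$ or $e$, set $y_{t,w,e}=0$.
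- For each clause $C$ of $\varphi$, a *slack branch* tosses all coins of $\mathbf b$. It pays 0 if $\mathbf b$ satisfies $C$. Otherwise it chooses and pays a number $s_{C,\mathbf b}$, taken from $\{-1,0,1\}$ in the Boolean case and from $[-1,1]$ in the real case.

In the Boolean case, the choices are pick nodes. In the real case they are mix nodes, and payments are made in expectation. Reading the two bits as independent $X,Y\in\{-1/8,1/8\}$ gives arbitrary means $x,y\in D$, with $\mathbb E[X+Y]=x+y$ and $\mathbb E[XY]=xy$. Slacks use one bit with labels $\pm1$.

Each branch has polynomial size. Its nodes remember only the number of tosses so far and a bounded amount of data, such as $t$, $e$, the outcome of the choice, or whether $C$ is already satisfied. The choices of a run may nevertheless depend on all earlier outcomes.

Let $J$ be the number of branches. We give them equal weight by von Neumann's symmetry trick. Toss one more coin, of bias $z$, exactly $J$ times. Enter the $j$-th branch if only the $j$-th toss is heads, and pay 0 if the number of heads is not one.

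Write $\mu_{\mathbf b}(p)=\prod_jp_j^{b_j}(1-p_j)^{1-b_j}$. Since the outcome probabilities of an untossed coin sum to one, the value of a run is

$$f=z(1-z)^{J-1}\sum_{\mathbf b}\mu_{\mathbf b}(p)\Big(x_v-y_{t,w,e}+\sum_{C:\ \mathbf b\not\models C}s_{C,\mathbf b}\Big).$$

Suppose this polynomial is constant on a box with nonempty interior. Then it is constant everywhere, and setting $z=0$ shows that it is zero. The $\mu_{\mathbf b}$ are linearly independent, so every bracket vanishes. Assignments satisfying $\varphi$ have no slack, and hence $x_v=y_{t,w,e}$ on every wire.

Conversely, take a solution. For each $\mathbf b$ violating $\varphi$, give one violated clause the slack $y_{t,w,e}-x_v$ and give the others 0. Then $f=0$. ∎

**Theorem 1 (Approximate existence).** *For a unary horizon, RNE-GAP is NEXP-complete. Hardness holds for two-player coin games. If the number of uncertain transition probabilities is fixed, the problem is in PSPACE.*

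*Proof.* Hardness follows from the Boolean case of Lemma 5, together with Lemmas 2 and 4.

For the upper bounds, we use promised continuation payoffs in the style of [19]. Let $m$ be the number of uncertain probabilities. Under any profile, each continuation payoff is a polynomial of degree at most $k$ in these probabilities. It has at most $(k+1)^m$ coefficients, each of at most exponential magnitude.

A *certificate* labels every history with mixed actions and with one such polynomial $g_i$ per player. All numbers have a polynomial number of bits, and $g_i=0$ at length $k$. At a shorter history, consider the one-step game whose continuation payoffs are the polynomials labelling its children. With $\zeta=\varepsilon/(2k)$, we require for all $P\in\mathcal P$ and all $i$ that:

- the prescribed mixed actions pay player $i$ at least $g_i(P)-\zeta$;
- every unilateral pure deviation pays her at most $g_i(P)+\zeta$.

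By backward induction, the prescribed profile pays at least $g_i-k\zeta$, and any deviating strategy pays at most $g_i+k\zeta$. A certificate therefore yields an ε-RNE. Conversely, an RNE labelled with its true payoffs meets both requirements with $\zeta=0$. Rounding to a sufficiently large polynomial number of bits gives a certificate.

Certificates have exponential size, and by (F3) the requirements can be checked in exponential time. This proves membership in NEXP. For fixed $m$, each label has polynomial size and each check takes polynomial time. We can then guess the certificate depth first, storing only the labels along one path and those of their children. This takes polynomial space. ∎

**Theorem 2 (Exact existence).** *For a unary horizon, RNE-EXISTENCE is succ-∃ℝ-complete. Hardness holds for three-player coin games. For two-player coin games the problem is NEXP-hard.*

*Proof.* Both lower bounds follow from Lemmas 2, 3 and 5.

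For membership, a real RAM guesses the exponentially many probabilities of a profile. For each history, player and action, it computes the one-shot deviation gain as a polynomial in $P$. This polynomial has degree at most $k$ and polynomially many variables. By (F3), exponentially many real operations suffice to check that it is nonpositive on $\mathcal P$. Now apply (F2). ∎

**Corollary 1 (Exponential memory).** *For each $N$, there is a finite-horizon two-player coin game of size polynomial in $N$ that has an RNE, but in every RNE player 1 needs at least $2^N$ memory states.*

*Proof.* Take a Boolean system with variables indexed by pairs $(v,v')$ of $N$-bit strings, whose clauses force $x_{(v,v')}=1$ iff $v=v'$. By Lemma 3 and the proof of Lemma 5, every RNE chooses these values in the variable branch. After the first $N$ tosses of that branch, all strings $v$ lead to the same state at the same time. Any two of them require different later behaviour. ∎

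## 5 Infinite-horizon ICSGs

With an infinite horizon, values become power series. Two program coins then supply one equation for every cell of an infinite grid.

**Theorem 3 (Undecidability).** *For stopping ICSGs, RNE-EXISTENCE is $\Pi^0_1$-complete. Hardness holds for two-player coin games with three coin states.*

*Proof.* **Hardness.** Take an instance of (F4) with colours in $\{0,\dots,K-1\}$. Write $\mathsf W,\mathsf E,\mathsf S,\mathsf N$ for the four edge colours of a tile.

A *step* of the program tosses coin 1 and *stops* on tails. On heads it tosses coin 2, whose outcomes we call *right* and *up*. These two results have probabilities

$$X=p_1p_2,\qquad Y=p_1(1-p_2).$$

The program repeats steps until it has seen $\text{right}^a\,\text{up}^{b+1}\,\text{right}$ for some $a,b\ge0$. If a step stops earlier, it pays 0. Its nodes remember only the current phase and whether $a>0$ and $b>0$.

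The program then picks a tile, which must be the prescribed one if $a=b=0$. Put

$$c=\mathbf 1[a>0]\,\mathsf W+K\,\mathbf 1[b>0]\,\mathsf S .$$

It makes one last step, and pays $c/K^2$ on stop, $(c-\mathsf E)/K^2$ on right, and $(c-K\mathsf N)/K^2$ on up. These labels lie in $[-1,1]$, and their expectation is $(c-\mathsf EX-K\mathsf NY)/K^2$.

Exactly one path reaches the pick for $(a,b)$, and it has probability $X^{a+1}Y^{b+1}$. A run is therefore an assignment of tiles to $\mathbb N^2$ that respects the origin. Collecting terms, its value is

$$f=\frac{XY}{K^2}\sum_{a,b\ge0}X^aY^b\Big(\mathbf 1[a>0](\mathsf W_{a,b}-\mathsf E_{a-1,b})+K\,\mathbf 1[b>0](\mathsf S_{a,b}-\mathsf N_{a,b-1})\Big).$$

This power series has bounded coefficients and no constant term. The pairs $(X,Y)$ arising from $I^2$ cover an open set. By the identity theorem, $f$ is constant on $I^2$ iff every bracket vanishes. Colours differ by less than $K$, so a bracket vanishes iff both its terms do. Thus the solving runs are exactly the valid tilings.

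The arena is stopping, even under wrong return addresses. Tails on coin 1 leads only to leaves or an abort, and every cycle of the arena passes through heads on coin 1. Lemmas 2 and 3 now show that $\mathcal G_\Pi$ has an RNE iff a tiling exists. Its coin states are the two program coins and the alarm.

**Membership.** In a stopping game with least positive lower bound $p_{\min}$, the sink is reached within $|S|$ steps with probability at least $p_{\min}^{|S|}$. We can therefore compute rationals $t_k\to0$ bounding the expected absolute reward after $k$ further steps, uniformly over states, profiles and $P$.

Let $\Phi_k$ assert that mixed actions can be assigned to the histories of length less than $2k$ with the following property. For every $P$, no one-shot deviation at a history of length at most $k$ raises the deviator's expected reward over the next $k$ steps by more than $2t_k$. This is a first-order sentence over the reals, so it is decidable. An RNE witnesses every $\Phi_k$.

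Conversely, suppose every $\Phi_k$ holds, and extend the witnesses to full profiles. The $k$-th profile has true one-shot gains of at most $4t_k$ at histories of length at most $k$. A subsequence converges at every history. By the uniform tail bound, payoffs converge too, so the limit is an RNE. Hence an RNE exists iff all $\Phi_k$ hold. ∎

**Corollary 2 (Uncomputable equilibria).** *Some stopping two-player coin game with three coin states has an RNE, but has no computable RNE.*

*Proof.* Hanf [20] gives a tile set that tiles the plane with a prescribed origin tile, but has no computable such tiling. Folding along both axes gives such a set for $\mathbb N^2$. Its tiles are quadruples of the original tiles, and flags propagated from the origin enforce matching along the two folds.

Apply the reduction above. By Lemma 3, an RNE chooses the tile for each $(a,b)$ with probability one, at a history computable from $(a,b)$. Approximating its action probabilities would therefore compute a tiling. ∎

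## 6 Conclusion

For reward objectives and unrestricted strategies, deciding whether an ICSG has a robust Nash equilibrium is NEXP-hard over a finite horizon and undecidable for stopping games. Narrowing the intervals to any fixed positive width does not help. In particular, no terminating procedure for stopping ICSGs can always correctly report whether an exact RNE exists, and failure to find a memoryless one does not establish non-existence.

The precise complexity of exact existence for two players and a finite horizon remains open. Other natural targets are turn-based games, probabilistic reachability objectives, and the gap problem with bounded rewards and inverse-polynomial ε.

## Appendix A: Proof of Lemma 4

**Parameters.** Let $\kappa$ bound the number of actions of a player at any state. Put

$$\lambda=\min(\ell,1-h),\qquad \pi=(\lambda/2)^{3d},\qquad \eta=32\varepsilon/\omega,\qquad \theta=\kappa\eta/\pi .$$

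Let $c_1$ be a common denominator of the leaf labels. Let $c_2$ be a common denominator of the grid $\Gamma=\{\ell+j\omega/d:0\le j\le d\}$. Choose a rational $\varepsilon>0$ with polynomially many bits such that

$$25\,dB\theta<\frac1{c_1c_2^{\,d}}. \tag{A.1}$$

In particular, $\varepsilon\le M/8$, $\eta/\pi\le\theta<1/25$ and $8B\theta\le1$. Let $\tau$ be the continuation given by Lemma 1.

**Rounding the profile.** Define a deterministic profile $\bar\tau$ in which, at every control state, both players name a most likely action of player 1 under $\tau$. Call a history of length at most $3d$ *modal* if it is consistent with $\bar\tau$. We show by induction that a modal history of length $t$ has probability at least $(\lambda/2)^t$ under $\tau$, for every $P$.

A coin outcome has probability at least $\lambda$, and the other steps without choices are deterministic. So consider a modal history of length less than $3d$ that ends in a control state. It has probability at least $\pi$, so the conditional probability of aborting there is at most $\eta/\pi=\theta/\kappa$.

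Player 1's most likely action $a$ has probability at least $1/\kappa$. Hence $a\ne\bot$, and player 2 names $a$ with probability at least $1-\theta$. The joint action $(a,a)$ then has probability at least $1-2\theta\ge1/2$. This completes the induction.

**Return addresses.** At a modal history, a deviation gains at most $\eta/\pi\le1$. The argument for (1) therefore gives $-4\le u_1(\xi)\le5$ at modal histories ending in nodes of $\Pi$.

Consider a faithful modal history ending in toss node $\rho$, with modal return addresses $\rho_1,\rho_0$. The call and the return both follow $\bar\tau$ with probability at least $1-4\theta$. So (2) holds up to an error of $4\theta\cdot2B\le1$, and

$$|p_j\rho_1+(1-p_j)\rho_0-\rho|\le10/L\qquad\text{for all }p_j\in I .$$

Since $L>20/\omega$, this forces $\rho_1=\rho_0=\rho$ as in Lemma 3. By induction, play under $\bar\tau$ is faithful. It therefore follows a run, with some value $f$.

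**The run is solving.** Play under $\tau$ departs from $\bar\tau$ with probability at most $6d\theta$, so $|f-V_1|\le12dB\theta$ for every $P$. By Lemma 1, $f$ varies on $I^m$ by at most $\eta+24dB\theta\le25dB\theta$.

The polynomial $f$ is a sum of leaf labels, each multiplied by at most $d$ factors of the form $p_j$ or $1-p_j$. Its values on $\Gamma^m$ are therefore integer multiples of $1/(c_1c_2^{\,d})$. By (A.1), it is constant on $\Gamma^m$. Its degree in each variable is at most $d$, and $|\Gamma|=d+1$, so it is constant everywhere. ∎
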